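# The Golden Ratio Is the Worst-Case Gap of the Sato-Type Sum-Rate Bound for Deterministic Interference Channels with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rini, Tuninetti and Devroye gave a Sato-type outer bound for the two-user interference channel with a cognitive relay. We determine the largest factor by which this bound can be improved on deterministic channels with finite alphabets. We first show that the sum-capacity of every such channel is at least the sum-rate of the bound divided by the golden ratio $\varphi=1.618\ldots$. We then construct deterministic channels on which the ratio tends to $\varphi$. These channels can be taken to have no interfering links, or to have no relay. The later broadcast-type outer bound has the same worst-case ratio. The main step is a multi-letter converse for channels in which each user's input helps to seed a hash of the other user's input. Further examples show that the worst-case factor is $2$ for the whole rate region of deterministic channels, and also for the sum-rate once a small amount of noise is allowed.

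## I. Introduction

In the interference channel with a cognitive relay (IFC-CR) [2], two source-destination pairs are helped by a third transmitter that knows both messages in advance. The model contains the broadcast channel (BC), the interference channel (IFC) and the cognitive interference channel (C-IFC). Its basic converse is the Sato-type outer bound of Rini, Tuninetti and Devroye [1, Th. III.1]. We ask how far this bound can be from capacity when the channel is deterministic.

**Past work.** The bound of [1] builds on Sato's argument [3] and is tight for deterministic BCs and C-IFCs. It was strengthened in [1] for "invertible" channels, following [4], [5], and was shown there to be tight for linear deterministic channels without interfering links. The Gaussian channel without interfering links was solved to within 3 bits in [6]. A BC-type outer bound with three auxiliary random variables was derived in [7]. The bounds for invertible channels were revised in [8], where most of the symmetric linear deterministic case was solved.

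Time division achieves half of the Sato-type bound on every channel. On the other hand, the linear deterministic IFC with two direct levels and one cross level has sum-capacity $2$ [4], [9], while the bound gives $3$. To our knowledge, the worst-case sum-rate ratio for deterministic channels was known only to lie in $[3/2,2]$, even without a relay. For noisy BCs, a factor of $2$ follows from the work of Yao and Jafar [10], [11].

The converse closest to ours is that of Davoodi and Jafar [12], in which channel coefficients unknown to the transmitters prevent alignment. A deterministic channel has no such randomness, so we extract it from the messages.

**Contributions.** For two users and finite alphabets, we:

1) achieve a fraction $1/\varphi$ of the Sato-type sum-rate bound on every deterministic IFC-CR;
2) prove a new outer bound for a family of deterministic channels;
3) deduce that $\varphi$ is the exact worst-case sum-rate ratio for deterministic channels, also for the bound of [7], and also among those without interfering links, where the additional bounds of [1], [8] are redundant;
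4) show that the factor becomes $2$ if the sum-rate is replaced by the whole region, or if a logarithmic number of noise bits is added.

**Organization.** Section II gives the model and recalls the known outer bounds. Section III states our inner and outer bounds. Section IV derives the worst-case ratios, and Section V concludes. Complete proofs are in the Appendix.

## II. Channel model, notation and definitions

All alphabets are finite and logarithms are to base $2$. For $u\in\{1,2\}$ let $\bar u=3-u$. We write $[n]=\{1,\dots,n\}$, and $X_{\mathcal I}$ for the restriction of a sequence to the positions in $\mathcal I$.

The messages $W_1,W_2$ are independent and uniform. The inputs are $X_1^N(W_1)$, $X_2^N(W_2)$ and $X_c^N(W_1,W_2)$. The channel is memoryless, and destination $u$ decodes $W_u$ from $Y_u^N$. The capacity region for vanishing average error is $\mathcal C$. For a region $\mathcal R$, let $\Sigma(\mathcal R)$ be the supremum of $R_1+R_2$ over $\mathcal R$. The channel:

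a) is *deterministic* if $(Y_1,Y_2)$ is a function of $(X_1,X_2,X_c)$;

b) is deterministic *without interfering links* if each $Y_u$ is a function of $(X_u,X_c)$;

c) is *invertible* if $Y_u=f_u(X_u,X_c,g_u(X_{\bar u},Z_u))$, where $f_u$ is injective in its last argument and the noise $Z_u$ is independent of the inputs.

Channels of type b) are invertible, with constant $g_u$.

The Sato-type region $\mathcal O$ of [1] consists of the nonnegative pairs that satisfy, for $u=1,2$,

$$R_u\le I(Y_u;X_u,X_c|X_{\bar u},Q),\tag{1a}$$
$$R_1+R_2\le I(Y_u;X_1,X_2,X_c|Q)+I(Y_{\bar u};X_{\bar u},X_c|\widetilde Y_u,X_u,Q),\tag{1b}$$

for some $P_QP_{X_1|Q}P_{X_2|Q}P_{X_c|X_1,X_2,Q}$ and every $\widetilde Y_u$ with the same conditional law as $Y_u$ given the inputs. For deterministic channels this reads

$$R_u\le H(Y_u|X_{\bar u},Q),\tag{2a}$$
$$\begin{aligned}R_1+R_2&\le H(Y_u|Q)+H(Y_{\bar u}|Y_u,X_u,Q)\\&=I(X_u;Y_u|Q)+H(Y_1,Y_2|X_u,Q).\end{aligned}\tag{2b}$$

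The BC-type region $\mathcal O_{\rm BC}$ of [7, Th. III.2] is given by

$$R_u\le\min\{I(Y_u;X_u,X_c|U_{\bar u},X_{\bar u}),\ I(Y_u;U_0,U_u,X_u)\},\tag{3a}$$
$$R_1+R_2\le I(Y_u;U_0,U_u,X_u)+I(Y_{\bar u};X_{\bar u},X_c|U_0,U_u,X_u),\tag{3b}$$

for some $P_{U_1}P_{U_2}P_{U_0|U_1,U_2}P_{X_1|U_1}P_{X_2|U_2}P_{X_c|U_1,U_2}$. It is shown in [7] that $\mathcal C\subseteq\mathcal O_{\rm BC}\subseteq\mathcal O$.

## III. Inner and outer bounds

We first give an inner bound for all deterministic channels. We then give an outer bound for a particular family of them.

### A. General deterministic IFC-CRs

**Theorem III.1.** *Every deterministic IFC-CR satisfies*
$$\Sigma(\mathcal C)\ge\Sigma(\mathcal O)/\varphi,\qquad\varphi=(1+\sqrt5)/2.$$

*Proof:* We outline the idea and give the details in Appendix A. Suppose that a point of $\mathcal O$ cannot be reached by treating interference as noise. Then (2b) forces a source that transmits alone to have spare capacity towards the other destination. The source uses this capacity to disclose a message that it will later send while both sources are active. One of three schedules built from these modes loses at most a fraction $1/\varphi^2$ of the sum-rate. ∎

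**Remark 1:** *No invertibility is assumed. Taking $X_c=\emptyset$ gives the result for every deterministic two-user IFC. The use of side information at the unintended destination is in the spirit of [14].*

### B. A class of hashed channels

Let $\ell$ be a large perfect square, and let $m,\ell_1,\ell_2$ be integers with

$$2\sqrt\ell\le m\le\ell_u\le\ell,\qquad u=1,2.\tag4$$

Put $p=\ell^2$, $\varepsilon=\ell/\log\ell$ and $\mathcal A=\{0,1\}^{2\ell}$. Strings are padded with zeros where needed. All constants in $O(\cdot)$ are absolute.

Fix a seed map $\sigma:\mathcal A^2\to[p]$ and hash maps $h_s:\mathcal A\to\{0,1\}^m$, $s\in[p]$. Source $u$ has input $X_u=(A_u,B_u)\in\{0,1\}^{\ell_u}\times\{0,1\}^m$. Define

$$S_u=\sigma(A_u,X_{\bar u}),\qquad V_u=h_{S_u}(X_u),\qquad F_u(X_1,X_2)=A_u\oplus V_{\bar u}.\tag5$$

We consider two deterministic channels.

- **Channel $\mathsf I$** has no relay, and $Y_u=F_u(X_1,X_2)$.
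- **Channel $\mathsf P$** has no interfering links. The relay input is a pair $X_c=(X_1',X_2')$ of source symbols. The output is $Y_u=F_u(X_1',X_2')$ if $X_u'=X_u$, and an erasure symbol otherwise.

**Theorem III.2.** *For all sufficiently large perfect squares $\ell$ and all parameters satisfying (4), the maps $\sigma$ and $h_s$ can be chosen so that the following hold for both $\mathsf I$ and $\mathsf P$.*

*a) Every $(R_1,R_2)\in\mathcal C$ satisfies*
$$R_u+\frac m{\ell_{\bar u}}R_{\bar u}\le\max\Big\{\ell_u,\ m+\frac{m^2}{\ell_{\bar u}}\Big\}+O(\varepsilon),\qquad u=1,2.\tag6$$

*b) Both $\mathcal O$ and $\mathcal O_{\rm BC}$ contain a point $(r_1,r_2)$ with $r_u\ge\ell_u-O(\varepsilon)$.*

*Proof:* The proof is in Appendices B and C. The idea for $u=1$ is as follows, with $\kappa=m/\ell_2$.

Where the input of source 1 is predictable, source 2 can steer the hash and deliver up to $\ell_2+m$ bits to the two destinations. Elsewhere, the input of source 1 randomizes the seeds. Each bit of $A_2^N$ not already sent in the positions of the first kind then creates at least $\kappa$ bits of interference, up to the error term. The two kinds of positions therefore contribute at most $\kappa(\ell_2+m)$ and $\ell_1$, respectively, to $R_1+\kappa R_2$. ∎

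**Remark 2:** *Channel $\mathsf P$ is invertible, but the additional bounds of [1, Th. III.2] and [8, Th. 2] are redundant for it. With constant $g_u$, their single-letter forms are*
$$R_1+R_2\le H(Y_1|Q)+H(Y_2|Q),$$
$$2R_u+R_{\bar u}\le H(Y_u|Q)+H(Y_u|X_{\bar u},Q)+H(Y_{\bar u}|Q),$$
*and both follow from (2a).*

## IV. The worst-case gap of the outer bound

Example I shows that the constant in Theorem III.1 is optimal. Examples II and III show that the theorem extends neither to the whole region nor to noisy channels.

### A. Example I

**Corollary IV.1.** *Over deterministic IFC-CRs with positive sum-capacity,*
$$\sup\frac{\Sigma(\mathcal O)}{\Sigma(\mathcal C)}=\sup\frac{\Sigma(\mathcal O_{\rm BC})}{\Sigma(\mathcal C)}=\varphi.$$
*The same holds over deterministic channels without interfering links, and over deterministic IFCs.*

*Proof:* Theorem III.1 bounds both ratios by $\varphi$. For the converse, take $\ell_1=\ell_2=\ell$ and $m=\lfloor\ell/\varphi\rfloor$. Since $\varphi^{-1}+\varphi^{-2}=1$, the maximum in (6) equals $\ell$. Adding the two inequalities in (6) gives
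$$\Sigma(\mathcal C)\le\frac{2\ell}{1+m/\ell}+O(\varepsilon)=\frac{2\ell}\varphi+O(\varepsilon).$$
Both outer regions have sum-rate at least $2\ell-O(\varepsilon)$. Let $\ell\to\infty$. ∎

**Remark 3:** *For the linear deterministic channels without interfering links of [1, Cor. IV.2], the ratio is $1$. With nonlinear outputs, the same topology already gives the worst ratio of all deterministic IFC-CRs.*

### B. Example II

**Corollary IV.2.** *The smallest $\gamma$ such that $\mathcal O\subseteq\gamma\,\mathcal C$ for all deterministic IFC-CRs is $2$. This remains true for deterministic channels without interfering links.*

*Proof:* User $u$ alone achieves (1a) when source $\bar u$ repeats its best symbol. Time division then gives $\mathcal O\subseteq2\,\mathcal C$.

Now fix $\kappa\in(0,1)$, and take $\ell_2=\ell$ and $\ell_1=m=\lfloor\kappa\ell\rfloor$. By (6), achievable pairs satisfy
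$$R_1/\ell_1+R_2/\ell_2\le1+\kappa+o(1).$$
At the point of Theorem III.2b the left side is at least $2-o(1)$. Let $\ell\to\infty$ and then $\kappa\to0$. ∎

### C. Example III

Let $\ell_1=\ell_2=m=\ell$. Modify channel $\mathsf I$ by making $S_1,S_2$ independent uniform noises on $[p]$, and set $Y_u=(A_u\oplus V_{\bar u},S_{\bar u})$. This IFC is invertible and has only $2\log\ell$ bits of noise per output.

**Corollary IV.3.** *For this channel, $\Sigma(\mathcal O)/\Sigma(\mathcal C)\to2$ as $\ell\to\infty$.*

*Proof:* See Appendix D. ∎

## V. Conclusions

No converse can improve the Sato-type sum-rate bound of a deterministic IFC-CR by more than the golden ratio. Improvements arbitrarily close to that factor occur, even for invertible channels without interfering links.

Our extremal channels come from a probabilistic construction with very large alphabets, and they do not determine the gap for linear or Gaussian channels. It would be interesting to find small explicit examples with ratio above $3/2$, and to determine the worst-case ratio for each weighted sum-rate.

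## Appendix

### A. Proof of Theorem III.1

Fix an input distribution and a nonzero pair $(r_1,r_2)$ satisfying (2). Define
$$t_u=\min\{r_u,I(X_u;Y_u|Q)\},\qquad d_u=r_u-t_u.$$
All positive rates below are understood up to an arbitrarily small back-off.

*Solo mode $u$.* Source $u$ and the relay can send at rate $r_u$ to destination $u$ while sending another part of $W_u$ at rate $d_{\bar u}$ to destination $\bar u$.

To see this, let source $\bar u$ repeat a fixed symbol. The channel becomes a deterministic BC with input $(X_u,X_c)$. By the Marton–Pinsker theorem [13, Ch. 8], for any input law this BC supports all pairs with $R\le H(Y_u)$, $R'\le H(Y_{\bar u})$ and $R+R'\le H(Y_1,Y_2)$. Time-sharing the corner points over the values of $(X_{\bar u},Q)$ gives
$$R\le H(Y_u|X_{\bar u},Q),\quad R'\le H(Y_{\bar u}|X_{\bar u},Q),\quad R+R'\le H(Y_1,Y_2|X_{\bar u},Q).$$
The pair $(r_u,d_{\bar u})$ meets the first constraint by (2a), which suffices if $d_{\bar u}=0$. Otherwise $d_{\bar u}=r_{\bar u}-I(X_{\bar u};Y_{\bar u}|Q)$. The second constraint then follows from $r_{\bar u}\le H(Y_{\bar u}|Q)$, and the third from (2b).

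*Joint mode.* Call a destination *informed* if it already knows the message that the other source sends in this mode. Simultaneously for both users, user $u$ can obtain rate $r_u$ if its destination is informed, and rate $t_u$ otherwise.

Draw a time-sharing sequence, codewords $x_u^n(w_u)$ according to $P_{X_u|Q}$, and codewords $x_c^n(w_1,w_2)$ according to $P_{X_c|X_1,X_2,Q}$. An uninformed destination tests only $x_u^n$ for joint typicality. By the packing lemma it succeeds at rates below $I(X_u;Y_u|Q)$. An informed destination tests $(x_u^n,x_c^n)$ given $x_{\bar u}^n$. It succeeds at rates below $I(X_u,X_c;Y_u|X_{\bar u},Q)=H(Y_u|X_{\bar u},Q)$.

*Schedules.* Destination $u$ is informed by first running solo mode $\bar u$. The table lists relative durations. The loss is $(r_1+r_2)$ times the total duration, minus the number of useful bits delivered.

| Informed destinations | Joint | Solo 1 | Solo 2 | Loss |
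|---|---|---|---|---|
| none | $1$ | $0$ | $0$ | $d_1+d_2$ |
| 1 | $d_1$ | $0$ | $t_2$ | $d_1d_2+t_2r_1$ |
| 2 | $d_2$ | $t_1$ | $0$ | $d_1d_2+t_1r_2$ |
| both | $d_1d_2$ | $d_1r_1$ | $d_2r_2$ | $r_1r_2(d_1+d_2)$ |

In each row the solo modes carry exactly the side information required. For example, in the second row user 2 sends $d_1t_2$ bits in the joint mode, and solo mode 2 delivers $t_2d_1$ bits to destination 1.

Choose the unit of information so that $r_1+r_2=2$. Write
$$r_1=1+e,\quad r_2=1-e,\quad d_1=d+\delta,\quad d_2=d-\delta,$$
so that $0\le d\le1$. Let $\tau=1/\varphi$, which satisfies $\tau+\tau^2=1$. It suffices to find a schedule with loss at most $2\tau^2$ per unit time, since its sum-rate is then at least $2\tau$.

If $d\le\tau^2$, the first row suffices.

Running the second and third rows in succession takes time $2$. Their loss per unit time is $\Lambda=1-d+d^2-(\delta^2-\delta e+e^2)$. Since $\delta^2-\delta e+e^2\ge\frac34(\delta-e)^2$,
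$$\Lambda-2\tau^2\le(d-\tau)(d-\tau^2)-\tfrac34(\delta-e)^2.$$
The right side is nonpositive if $\tau^2\le d\le\tau$. It is also nonpositive if $d>\tau$ and $(\delta-e)^2\ge d(d-\tau)$, because $d\le1<4\tau^2$ gives $d-\tau^2\le\frac34d$.

In the remaining case, $d>\tau$ and $(\delta-e)^2<d(d-\tau)$. The fourth row then has duration
$$d^2+2d-(\delta-e)^2+e^2\ge d(2+\tau)$$
and loss $2d(1-e^2)\le2d$. Its loss per unit time is at most $2/(2+\tau)=2\tau^2$. ∎

### B. Construction of the maps and auxiliary lemmas

The tools in this section are adapted from earlier work. Property (H) below is lossless expansion [15]. Seeding a hash from two independent weak sources is an idea from randomness extraction [16], [17]. The telescoping in Lemma 3 is the one used for more capable channels [18]. Lemma 5 is the density-restoring partition of [19].

Put $L=2^{m-2\sqrt\ell}$ and $\theta=\ell^4$.

**Lemma 1.** *For large $\ell$ there are maps $h_s$ and $\sigma$ with the following properties.*

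*(H) If $\mathcal F\subseteq\mathcal A$ and $|\mathcal F|\le L$, then $\sum_s|h_s(\mathcal F)|\ge(1-\ell^{-1/2})\,p\,|\mathcal F|$.*

*(S) If $\mathcal F,\mathcal G\subseteq\mathcal A$ have size $\theta$ and $y\notin\mathcal G$, then at most $2\theta^2/p$ pairs $(a,y')\in\mathcal F\times\mathcal G$ satisfy $\sigma(a,y')=\sigma(a,y)$.*

*Proof:* Choose all values independently and uniformly.

For (H), fix $\mathcal F$ of size $k\ge1$ and reveal the $pk$ values $h_s(x)$ one at a time. Each repeats an earlier value with the same $s$ with conditional probability at most $2^{-2\sqrt\ell}$. More than $pk/\sqrt\ell$ repeats therefore occur with probability at most $2^{pk}2^{-2pk}$. The union bound gives $\sum_{k\ge1}2^{2\ell k-pk}=o(1)$.

For (S), the count is binomial with mean $\theta^2/p=\ell^6$. It exceeds twice its mean with probability at most $\exp(-\ell^6/3)$. There are at most $2^{2\ell(2\ell^4+1)}$ choices of $(\mathcal F,\mathcal G,y)$, so the union bound again gives $o(1)$. ∎

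Fix such maps from now on. The next lemma says that a hash with a nearly uniform seed retains about as much entropy as any $m$-bit function.

**Lemma 2.** *For any random pair $(X,S)$ in $\mathcal A\times[p]$ and any $w:\mathcal A\to\{0,1\}^m$,*
$$H(h_S(X),S)\ge H(w(X))-O(\varepsilon)\big(1+\log p-H(S|X)\big).$$

*Proof:* List $\mathcal A$ in order of nonincreasing probability and cut the list into blocks of size $L$. Let $J$ be the block containing $X$, and let $\mu_j=\Pr[J=j]$. For $j\ge2$, each point of block $j$ has probability at most $\mu_{j-1}/L$. Hence
$$H(X|J)\ge\mu_1H(X|J=1)+(1-\mu_1)\log L+\sum_{j\ge2}\mu_j\log\frac{\mu_j}{\mu_{j-1}}.$$
By the log-sum inequality, the last sum is at least $(1-\mu_1)\log(1-\mu_1)\ge-1$. Also,
$$H(w(X))\le1+\mu_1H(X|J=1)+(1-\mu_1)m.$$
Together these give
$$H(w(X))\le H(X|J)+2\sqrt\ell+2.\tag7$$

Call $(x,s)$ *bad* if $h_s(x)=h_s(x')$ for some $x'$ that precedes $x$ in its block. By (H), on each initial segment of a block the fraction of bad pairs is at most $\ell^{-1/2}$. The law of $X$ is a mixture of uniform laws on such segments. So the bad event has probability at most $\ell^{-1/2}$ under $P_X\times\mathrm{Unif}[p]$.

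Let $\pi$ be its probability under $P_{XS}$. Data processing gives
$$\log p-H(S|X)=D(P_{XS}\|P_X\times\mathrm{Unif}[p])\ge\tfrac\pi2\log\ell-1.\tag8$$
Outside the bad event, $X$ is the first point of block $J$ with the observed hash value. Fano's inequality yields
$$H(X|J)\le H(h_S(X),S)+1+\pi m.$$
Combining this with (7), (8) and $m\le\ell$ proves the lemma. ∎

In Lemmas 3 and 4, subscripts denote time. We take $X_i=(A_i,B_i)$ in the input alphabet of source $u$, and put $V_i=h_{S_i}(X_i)$ and $\kappa=m/\ell_u$.

**Lemma 3.** *For any joint law of $(X^n,S^n)$,*
$$H(V^n,S^n)\ge\kappa H(A^n)-O(\varepsilon)\big(n+n\log p-H(S^n|X^n)\big).$$

*Proof:* Shearer's inequality [20] states that if a family of index sets covers each component of a random vector $m$ times, then the entropies of the restrictions sum to at least $m$ times the joint entropy. Apply it to the $\ell_u$ bit planes of $A^n$ and the $\ell_u$ cyclic intervals of length $m$. For some interval, the restrictions $\bar A_i$ of $A_i$ to it satisfy $H(\bar A^n)\ge\kappa H(A^n)$.

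Let $\Gamma_i=(V^{i-1},S^{i-1},\bar A_{i+1}^n)$. Telescoping gives
$$H(V^n,S^n)-H(\bar A^n)=\sum_i\big[H(V_i,S_i|\Gamma_i)-H(\bar A_i|\Gamma_i)\big].$$
Apply Lemma 2 conditionally on each value of $\Gamma_i$. Since $\Gamma_i$ is a function of $(X^n,S^{i-1})$, we have $\sum_iH(S_i|X_i,\Gamma_i)\ge H(S^n|X^n)$, and the claim follows. ∎

Call a law $\nu$ of a sequence $K^n\in\mathcal A^n$ *spread* if
$$\nu[K_{\mathcal I}=k]\le2^{-|\mathcal I|\sqrt\ell}\quad\text{for all }\mathcal I\subseteq[n]\text{ and all }k.$$
The next lemma is the main step. It shows that a spread sequence, even one of very low rate, can replace truly random seeds.

**Lemma 4.** *Let $\nu$ be spread, let $(X^n,K^n)$ have any joint law, and put*
$$\Delta=D(P_{X^nK^n}\|P_{X^n}\times\nu),\qquad S_i=\sigma(A_i,K_i).$$
*Let $\mathcal T=\{i:P(A_i|A^{i-1})\le1/\theta\}$, a random set determined by $A^n$. Then*
$$\mathbb E|\mathcal T|\log p-H(S_{\mathcal T}|X^n)\le3n+2\Delta,\tag9$$
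$$H(V^n,S^n)\ge\kappa H(A^n)-O(\varepsilon)(n+\Delta).\tag{10}$$

*Proof:* We may assume $n\ge1$ and $\Delta<\infty$.

*Step 1: a collision bound.* In this step only, let $K^n,K'^n\sim\nu$ be independent of each other and of $X^n$. Define
$$\Phi_i=\begin{cases}p\cdot1\{\sigma(A_i,K_i)=\sigma(A_i,K_i')\},&i\in\mathcal T,\\1,&i\notin\mathcal T.\end{cases}$$
We claim that
$$\mathbb E\prod_i\Phi_i\le8^n.\tag{11}$$

Fix $a^{i-1}$ and $y\in\mathcal A$. Let $\mu$ be the conditional law of $A_i$ with all atoms of mass above $1/\theta$ deleted, without renormalizing. Call $y'$ *exceptional* if $\mu\{a:\sigma(a,y')=\sigma(a,y)\}>2/p$.

There are at most $\theta$ exceptional values. Otherwise, take a set $\mathcal G$ of $\theta$ of them with $y\notin\mathcal G$. Let $f(a)$ count the $y'\in\mathcal G$ with $\sigma(a,y')=\sigma(a,y)$. Then $\sum_a\mu(a)f(a)>2\theta/p$. But this sum is at most the average of the $\theta$ largest values of $f$, which is at most $2\theta/p$ by (S).

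Let $\Xi$ be the set of $i$ for which $K_i'$ is exceptional for $(A^{i-1},K_i)$. Whether $i\in\Xi$ is determined by $(A^{i-1},K^n,K'^n)$. For $i\notin\Xi$, the conditional mean of $\Phi_i$ given these variables is at most $3$. Successive conditioning therefore gives
$$\mathbb E\prod_{i\notin\Xi}\Phi_i\le3^n.$$
Since $K'^n$ is spread and independent of $(A^n,K^n)$, we also have $\Pr[\mathcal I\subseteq\Xi]\le(\theta2^{-\sqrt\ell})^{|\mathcal I|}$ for every $\mathcal I$. Summing over $\mathcal I$ gives, for large $\ell$,
$$\mathbb E\,p^{|\Xi|\log p}\le\big(1+p^{\log p}\,\theta\,2^{-\sqrt\ell}\big)^n\le2^n.$$
Separating the cases $|\Xi|\le n/\log p$ and $|\Xi|>n/\log p$ shows that
$$\prod_i\Phi_i\le2^n\prod_{i\notin\Xi}\Phi_i+p^{|\Xi|\log p}.$$
Thus the expectation in (11) is at most $6^n+2^n\le8^n$.

*Step 2: proof of (9).* Let $P$ and $\widetilde P$ be the laws of $(X^n,S_{\mathcal T})$ under $P_{X^nK^n}$ and under $P_{X^n}\times\nu$. By data processing, $D(P\|\widetilde P)\le\Delta$. Put $\rho(x,s)=p^{|\mathcal T(x)|}\widetilde P(s|x)$. Then $\mathbb E_{\widetilde P}\,\rho$ is the expectation in (11). The left side of (9) equals
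$$D(P\|\widetilde P)+\mathbb E_P\log\rho=2D(P\|\widetilde P)+\mathbb E_P\log\frac{\rho\widetilde P}P.$$
By Jensen's inequality this is at most $2\Delta+\log\mathbb E_{\widetilde P}\,\rho\le2\Delta+3n$.

*Step 3: proof of (10).* Condition on $\mathcal T$ and apply Lemma 3 to the positions in $\mathcal T$. Using (9) and $H(S_{\mathcal T}|X_{\mathcal T},\mathcal T)\ge H(S_{\mathcal T}|X^n)$, we obtain
$$H(V^n,S^n)\ge H(V_{\mathcal T},S_{\mathcal T}|\mathcal T)\ge\kappa H(A_{\mathcal T}|\mathcal T)-O(\varepsilon)(n+\Delta).$$
At a position outside $\mathcal T$, the symbol $A_i$ takes one of fewer than $\theta$ values determined by $A^{i-1}$. Hence
$$H(A^n)\le H(\mathcal T)+H(A_{\mathcal T}|\mathcal T)+n\log\theta.$$
Since $H(\mathcal T)\le n$ and $\log\theta=O(\varepsilon)$, this proves (10). ∎

**Lemma 5.** *Every random $X^N\in\mathcal A^N$ admits a function $J$ of $X^N$ with $H(J)\le N\sqrt\ell+2$ and the following property. Given any value of $J$, the sequence is constant on some set of positions and spread on the remaining positions.*

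*Proof:* We remove parts from the support one at a time. Let $\Omega_j$ be what remains before step $j$, and let $q_j>0$ be its probability. Choose an inclusion-maximal set $\mathcal Z$ for which some $z$ satisfies
$$\Pr[X_{\mathcal Z}=z\mid\Omega_j]\ge2^{-|\mathcal Z|\sqrt\ell}.$$
The empty set qualifies, so such a set exists. Let part $j$ be $\Omega_j\cap\{X_{\mathcal Z}=z\}$. By maximality, the other positions are spread on this part.

Let $J$ be the index of the part containing $X^N$. Since $\Pr[J=j]=q_j-q_{j+1}\ge q_j2^{-N\sqrt\ell}$,
$$H(J)\le N\sqrt\ell+\sum_j(q_j-q_{j+1})\log\frac1{q_j}\le N\sqrt\ell+\int_0^1\log\frac1q\,dq\le N\sqrt\ell+2.$$
This proves the lemma. ∎

### C. Proof of Theorem III.2

With $X_c=(X_1,X_2)$, channel $\mathsf P$ reproduces channel $\mathsf I$. It therefore suffices to prove a) for $\mathsf P$ and b) for $\mathsf I$.

**Part a).** By symmetry take $u=1$, and put $\kappa=m/\ell_2$. Fix a code of length $N$. Define $S_u^N$ and $V_u^N$ by applying (5) to the source inputs, and let $\mathbf S=(S_1^N,S_2^N)$.

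Apply Lemma 5 to $X_u^N$. Call the resulting index $J_u$ and its set of constant positions $\mathcal Z_u$. Let $\mathcal D_u$ be the set of positions erased at destination $u$, which may depend on both messages. Put $\Theta=(J_1,J_2,\mathcal D_1,\mathcal D_2)$. Since the messages are independent,
$$I(W_1;W_2,\Theta,\mathbf S)\le H(\Theta,\mathbf S)=O(N\varepsilon).\tag{12}$$

With $\mathcal D=\mathcal D_1\cup\mathcal D_2$, the following disjoint sets are determined by $\Theta$:
$$\mathcal E_1=\mathcal D_2\setminus\mathcal D_1,\qquad\mathcal E_2=\mathcal D_1\setminus\mathcal D_2,$$
$$\mathcal B_1=\mathcal Z_2\setminus\mathcal D,\qquad\mathcal B_2=\mathcal Z_1\setminus(\mathcal Z_2\cup\mathcal D),\qquad\mathcal M=[N]\setminus(\mathcal Z_1\cup\mathcal Z_2\cup\mathcal D).$$
They cover all positions except those erased at both destinations. Define the genie signal $G=(\Theta,X_{2,\mathcal B_2})$.

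*Rate of user 1.* The signal $G$ determines $Y_1^N$ on $\mathcal D_1\cup\mathcal B_2$, so
$$H(Y_1^N|G)\le\ell_1\,\mathbb E|\mathcal M\cup\mathcal B_1\cup\mathcal E_1|.$$
Given $(G,W_1)$, the output $Y_1^N$ determines $V_{2,\mathcal M}$. Moreover, $(G,V_{2,\mathcal M},S_{2,\mathcal M})$ is a function of $(W_2,\Theta,\mathbf S)$. By (12), $I(W_1;G)=O(N\varepsilon)$ and
$$\begin{aligned}H(Y_1^N|G,W_1)&\ge H(V_{2,\mathcal M},S_{2,\mathcal M}|G,W_1)-N\log p\\&\ge H(V_{2,\mathcal M},S_{2,\mathcal M}|G)-O(N\varepsilon).\end{aligned}$$
Since $I(W_1;Y_1^N)\le I(W_1;G)+I(W_1;Y_1^N|G)$, we obtain
$$I(W_1;Y_1^N)\le\ell_1\mathbb E|\mathcal M\cup\mathcal B_1\cup\mathcal E_1|-H(V_{2,\mathcal M},S_{2,\mathcal M}|G)+O(N\varepsilon).\tag{13}$$

*Rate of user 2.* The tuple $(W_1,\mathbf S,G,A_{2,\mathcal M})$ determines $Y_2^N$ outside $\mathcal E_2$. Indeed, the output is erased on $\mathcal D_2$, both source inputs are known on $\mathcal B_1\cup\mathcal B_2$, and $Y_2=A_2\oplus h_{S_1}(X_1)$ on $\mathcal M$. Using $I(W_2;Y_2^N)\le H(Y_2^N|W_1)$ and (12),
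$$I(W_2;Y_2^N)\le(\ell_2+m)\mathbb E|\mathcal B_2|+\ell_2\mathbb E|\mathcal E_2|+H(A_{2,\mathcal M}|G)+O(N\varepsilon).\tag{14}$$

*The interference term.* Condition on $G=g$, which fixes the set $\mathcal M$ and a value $j_1$ of $J_1$. Apply Lemma 4 with $X_{2,\mathcal M}$ as $X^n$ and $X_{1,\mathcal M}$ as $K^n$. For $\nu$, take the law of $X_1^N$ on this fixed set, conditioned only on $J_1=j_1$. It is spread because $\mathcal M\cap\mathcal Z_1=\emptyset$.

By data processing, the divergence in Lemma 4 satisfies
$$\Delta_g\le D\big(P_{W_1W_2|G=g}\,\big\|\,P_{W_1|J_1=j_1}\times P_{W_2|G=g}\big).$$
The pairs $(W_2,G)$ and $(W_2,\Theta)$ determine each other, and $W_2$ is independent of $(W_1,J_1)$. Hence
$$\mathbb E\Delta_G\le H(W_1|J_1)-H(W_1|W_2,\Theta)=I(W_1;\mathcal D_1,\mathcal D_2|J_1,W_2)\le2N.$$
Averaging (10) over $g$ gives
$$H(V_{2,\mathcal M},S_{2,\mathcal M}|G)\ge\kappa H(A_{2,\mathcal M}|G)-O(N\varepsilon).\tag{15}$$

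Add (13) to $\kappa$ times (14), and use (15) to cancel the entropy terms. Since the five sets are disjoint,
$$I(W_1;Y_1^N)+\kappa I(W_2;Y_2^N)\le N\max\{\ell_1,\kappa(\ell_2+m)\}+O(N\varepsilon).$$
Fano's inequality now gives (6).

**Part b).** Take $X_1,X_2$ independent and uniform, and $Q$ constant. Apply (9) with $n=1$ and $\Delta=0$. For large $\ell$ we have $\mathcal T=\{1\}$, so $H(S_u|X_u)\ge\log p-3$.

Since $B_u$ is independent of $(A_u,X_{\bar u})$,
$$H(V_u|A_u,X_{\bar u})=H(V_u|A_u,S_u)\ge H(V_u,S_u|A_u)-\log p\ge m-O(\varepsilon).$$
The last step is Lemma 2, applied conditionally on $A_u$ with $w(X_u)=B_u$. As $H(V_u|X_{\bar u})\le m$, it follows that $H(A_u|V_u,X_{\bar u})\ge\ell_u-O(\varepsilon)$.

Define $r_u=H(Y_u|V_1,V_2,X_{\bar u})$. The pair $(S_{\bar u},X_{\bar u})$ determines $V_{\bar u}$, so
$$r_u\ge H(A_u|V_u,S_{\bar u},X_{\bar u})\ge H(A_u|V_u,X_{\bar u})-\log p\ge\ell_u-O(\varepsilon).$$
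Because $Y_{\bar u}$ is a function of $(V_u,X_{\bar u})$, each of $H(Y_u)$, $H(Y_u|X_{\bar u})$ and $H(Y_u|Y_{\bar u},X_{\bar u})$ is at least $r_u$. Thus $(r_1,r_2)$ satisfies (2).

For (3), take $U_u=X_u$ and $U_0=(V_1,V_2)$. The right side of (3a) becomes $H(Y_u|X_{\bar u})\ge r_u$. That of (3b) becomes $H(Y_u)+r_{\bar u}\ge r_1+r_2$. ∎

### D. Proof of Corollary IV.3

Here the seeds are uniform and independent of the inputs. Lemma 3 with $\kappa=1$ gives
$$I(W_1;Y_1^N)=H(Y_1^N)-H(V_2^N,S_2^N)\le N\ell-H(A_2^N)+O(N\varepsilon).$$
The Markov chain $W_2\to A_2^N\to Y_2^N$ gives $I(W_2;Y_2^N)\le H(A_2^N)$. Hence $\Sigma(\mathcal C)\le\ell+O(\varepsilon)$.

Now evaluate (1) with independent uniform inputs. The right side of (1a) is $\ell$, and the first term of (1b) is at least $\ell$. The pair $(Y_{\bar u},X_u)$ determines $A_{\bar u}$. So, for every choice of $\widetilde Y_u$, the second term of (1b) is at least
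$$\begin{aligned}H(A_{\bar u}|\widetilde Y_u,X_u)&=H(A_{\bar u}|V_{\bar u},S_{\bar u})\\&=\ell+H(V_{\bar u},S_{\bar u}|A_{\bar u})-H(V_{\bar u},S_{\bar u})\\&\ge\ell-O(\varepsilon),\end{aligned}$$
where the last step uses Lemma 2 conditionally on $A_{\bar u}$, together with $H(V_{\bar u},S_{\bar u})\le m+\log p$.

Therefore $\Sigma(\mathcal O)\ge2\ell-O(\varepsilon)$. Time division gives $\Sigma(\mathcal O)\le2\Sigma(\mathcal C)$, so the ratio tends to $2$. ∎
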